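# Standard Errors for Nonparametric Regression in High and Infinite Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chu, Jacho-Chávez and Linton (2020) compare five estimators of the variance of the Nadaraya-Watson estimator, each built from residuals that reuse the bandwidth of the fit. We ask whether they remain consistent with many, or infinitely many, regressors. We consider radial kernels that are continuous and positive on their closed support, Gaussian designs, and points within bounded Cameron-Martin distance of the mean. Under continuity and moment conditions we find two explicit thresholds for the number of observations in the smoothing window. Below the first, the regression estimator is asymptotically normal, yet all five standard errors are negligible relative to the true one. Above the first and below the second, the doubly smoothed estimator with a uniform kernel recovers one half of the variance. Above both, all five are consistent. For Brownian regressors the first threshold is $n^{(3-\sqrt2)/4+o(1)}$. For a fixed infinite-dimensional design, consistency at all admissible bandwidths is equivalent to a bounded number of eigenvalues per dyadic interval.

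**KEYWORDS** Nonparametric Regression; Nonparametric Standard Errors; Functional Data; Small Ball Probabilities

**MATHEMATICS SUBJECT CLASSIFICATION** 62G08; 62G20; 60G15

## 1. Introduction

A kernel regression estimate at $x$ uses the observations near $x$. Its residual-based standard error also uses the observations near each of those, because every residual requires a fit of its own. With a fixed number of regressors and a smooth density, the two kinds of neighbourhood are about equally populated. This paper studies what happens when they are not.

Let $\{Y_i,X_i\}_{i=1}^n$ be an i.i.d. sample from

$$Y_i=m(X_i)+\epsilon_i,\qquad E[\epsilon_i|X_i]=0,\qquad E[\epsilon_i^2|X_i]=\sigma^2(X_i),\tag{1.1}$$

where $X_i$ takes values in a separable Hilbert space. This may be a function space, or $\mathbb R^d$ with $d$ growing with $n$. Let $\hat m$ be the Nadaraya-Watson (NW) estimator with bandwidth $h$, and let $k$ be the expected number of observations within distance $h$ of $x$.

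For fixed $d$, Chu, Jacho-Chávez and Linton (2020), hereafter CJL, study five variance estimators based on the residuals $Y_i-\hat m(X_i)$. One bandwidth is used at every stage, as is common in practice. The five agree to first order, and CJL favour a doubly smoothed one. We ask whether $k\to\infty$, which makes $\hat m(x)$ asymptotically normal, is also enough for these standard errors.

It is not. In high dimension the neighbours of a central point can be numerous and yet have no neighbours themselves. Such an observation is fitted exactly, and its residual is zero. For Gaussian designs and the kernels and evaluation points described in Section 3, we locate the transition explicitly in terms of the eigenvalues. The doubly smoothed estimator looks one step further from $x$ and has a second threshold, which in both of our examples is the higher one.

The failure cannot always be avoided by tuning. With polynomially decaying eigenvalues, there is a Lipschitz regression function for which all five confidence intervals have coverage tending to zero whenever $h\to0$ and $k\to\infty$. Centring the residuals at $\hat m(x)$ restores consistency of the standard error.

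### 1.1. Literature Review

Fan and Yao (1998) and CJL give the fixed-dimensional theory of residual-based variance estimation. The mechanism studied here is an extreme form of the leverage bias of Chesher and Jewitt (1987).

Asymptotic normality of the NW estimator with infinite-dimensional regressors is established by Masry (2005), Ferraty, Mas and Vieu (2007), Hong and Linton (2016), and Schafgans and Zinde-Walsh (2026). Ferraty, Van Keilegom and Vieu (2010) justify residual bootstraps that use a larger pilot bandwidth. Uniform consistency results such as Ferraty, Laksaci, Tadj and Vieu (2010) assume that small ball probabilities are comparable across the centres considered. We measure how far such comparability fails between $x$ and its own neighbours. To our knowledge, the resulting thresholds for standard errors are new.

Exponential tilting is the classical tool for Gaussian small balls; see Mayer-Wolf and Zeitouni (1993) and Lifshits (1997). Dereich (2003) treats balls whose centre is drawn from the Gaussian law. Our centres are instead drawn from a preceding small ball. That central points have unusually many neighbours is known as hubness (Radovanović, Nanopoulos and Ivanović, 2010). Theorem 5 uses the counting argument behind the friendship paradox of Feld (1991).

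Section 2 defines the estimators, Section 3 states the results, and Section 4 evaluates the thresholds for two designs. Section 5 concludes, and the two appendices contain the proofs.

## 2. Estimators of the Variance

Put $K_{xi}=K(\|X_i-x\|/h)$ and $K_{ij}=K(\|X_i-X_j\|/h)$. With the convention $0/0=0$, define

$$w_i=\frac{K_{xi}}{\sum_\ell K_{x\ell}},\qquad w_{ij}=\frac{K_{ij}}{\sum_\ell K_{i\ell}},\qquad \bar w_{ij}=\frac{K_{ij}\mathbb I(j\ne i)}{\sum_{\ell\ne i}K_{i\ell}}.$$

Then $\hat m(x)=\sum_iw_iY_i$ and $\hat\epsilon_i=Y_i-\sum_jw_{ij}Y_j$. The target is $V=\sigma^2(x)\sum_iw_i^2$. After removing the factor $nh^d$, the first four estimators of CJL are

$$\hat V_1=\sum_iw_i^2\hat\epsilon_i^2,\qquad \hat V_2=c_K\frac{\sum_iw_i\hat\epsilon_i^2}{\sum_iK_{xi}},\tag{2.1}$$

$$\hat V_3=\Big(\sum_iw_i^2\Big)\sum_iw_i\hat\epsilon_i^2,\qquad \hat V_4=\sum_iw_i^2\sum_j\bar w_{ij}\hat\epsilon_j^2.\tag{2.2}$$

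Here $c_K=E[K_{x1}^2]/E[K_{x1}]$ replaces the constant $\|K\|_2^2$, to which it converges in the setting of CJL.

The fifth estimator uses a wild bootstrap sample. Let the $v_i$ be i.i.d. and independent of the data, with mean zero, unit variance and a fixed law with finite fourth moment. Set $\tilde\epsilon_i=\hat\epsilon_i-n^{-1}\sum_j\hat\epsilon_j$ and $Y_i^*=\hat m(X_i)+v_i\tilde\epsilon_i$. Then

$$\hat V_5=\sum_iw_i^2\hat\epsilon_i^{*2},\qquad \hat\epsilon_i^*=Y_i^*-\sum_jw_{ij}Y_j^*.\tag{2.3}$$

For comparison we also use the familiar locally centred estimator $\hat V_0=\sum_iw_i^2\{Y_i-\hat m(x)\}^2$.

## 3. Main Results

The space, the model and the point $x$ may depend on $n$, while the constants $c,C>0$ do not. Let $\mu$ be the law of $X_i$, and write

$$\phi(z)=P(\|X_1-z\|\le h),\qquad k=n\phi(x).$$

Define a Markov chain by setting $Z_0=x$ and drawing $Z_{g+1}$ from $\mu$ conditioned on the ball of radius $h$ about $Z_g$. Thus $Z_1$ is a typical neighbour of $x$, and $Z_2$ is a typical neighbour of $Z_1$. Products of sequences are taken coordinatewise, and $|\cdot|_2$ is the $\ell^2$ norm. Convergence of random quantities is in probability unless stated otherwise.

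**Assumption 3.1.** $K$ is a fixed function, continuous and positive on $[0,1]$ and zero elsewhere. We write $\theta=K(1)/\{K(0)+K(1)\}$.

**Assumption 3.2.** $|m|\le C$, $\sigma^2\ge c$ and $E[\epsilon_1^4|X_1]\le C$. Moreover,

$$\delta_n=\sup_{\|z-z'\|\le h}\{|m(z)-m(z')|+|\sigma^2(z)-\sigma^2(z')|\}\to0.$$

**Assumption 3.3.** $k\to\infty$ and $\sup_z\phi(z)\to0$.

Assumption 3.1 is of the type customary in functional regression. It includes the uniform kernel, for which $\theta=1/2$. It excludes kernels that vanish continuously at the boundary, as those in the theorems of CJL do.

For a Gaussian design with covariance eigenvalues $\lambda_j>0$, and a sequence $\rho$, put

$$\omega_j(u)=\frac{u\lambda_j}{1+u\lambda_j},\qquad \Psi(u,\rho)=\frac12\Big\{\sum_j\log(1+u\lambda_j)+\sum_j\omega_j(u)\rho_j-uh^2\Big\}.$$

Starting from $\rho_0=0$, define

$$t_g=\arg\max_{u>0}\Psi(u,\rho_g),\qquad \rho_{g+1}=\omega(t_g)^2\rho_g+1-\omega(t_g),\tag{3.1}$$

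and set

$$I_g=\Psi(t_g,\rho_g),\qquad \Gamma_g=I_g-I_0,\qquad T_g=\frac{\log k-\Gamma_g}{\sqrt{1+\Gamma_g}}.$$

Suppose $h^2<\sum_j\lambda_j$. Then $0\le\rho_g\le1$, $\Gamma_g\ge0$, and by strict concavity $t_g$ is the unique solution of

$$t_gh^2=\sum_j\omega_j(t_g)+\sum_j\omega_j(t_g)\{1-\omega_j(t_g)\}\rho_{g,j}.\tag{3.2}$$

In particular, $t_g\ge t_0$.

**Assumption 3.4.** $X_1=\sum_j\sqrt{\lambda_j}\,\eta_je_j$, where $(e_j)$ is an orthonormal basis, the $\eta_j$ are independent $N(0,1)$, and $\sum_j\lambda_j<\infty$. In addition:

1. $\sum_j\langle x,e_j\rangle^2/\lambda_j\le C$.
2. $h^2<\sum_j\lambda_j$ and $|\omega(t_0)|_2\to\infty$.

Part 1 places $x$ within bounded Cameron-Martin distance of the mean. Part 2 says that the effective dimension diverges. It is automatic for a fixed infinite-dimensional design when $h\to0$.

**Theorem 1.** *Under Assumptions 3.1–3.3, $\{\hat m(x)-\sum_iw_im(X_i)\}/\sqrt V\xrightarrow{d}N(0,1)$ and $\hat V_0/V\to1$. The ratios $\hat V_l/V$ have the limits in Table 1, where row (b) also requires $\|Z_2-Z_1\|/h\to1$. For $l=1,2,3$, the condition $n\phi(Z_1)\to\infty$ alone gives the limit one.*

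**Table 1.** Limits of $\hat V_l/V$.

| | $n\phi(Z_1)$ | $n\phi(Z_2)$ | $l=1,2,3$ | $l=4$ | $l=5$ |
|---|---|---|---|---|---|
| (a) | $\to0$ | any | $0$ | $0$ | $0$ |
| (b) | $\to\infty$ | $\to0$ | $1$ | $2\theta^2$ | $1+\theta^2$ |
| (c) | $\to\infty$ | $\to\infty$ | $1$ | $1$ | $1$ |

**Theorem 2.** *Under Assumption 3.4, for each fixed $g\ge1$,*

$$\log\frac{\phi(x)}{\phi(Z_g)}=\Gamma_g+O_p\big(1+\sqrt{\Gamma_g}\big).\tag{3.3}$$

*Suppose also that Assumptions 3.1–3.2 hold and $k\to\infty$. Then Theorem 1 applies. Row (a) holds if $T_1\to-\infty$, row (b) if $T_1\to\infty$ and $T_2\to-\infty$, and row (c) if $T_1,T_2\to\infty$.*

In the next two theorems the model and $x$ are fixed. A bandwidth sequence is called *admissible* if $h\to0$ and $k\to\infty$.

**Theorem 3.** *Let Assumptions 3.1, 3.2 and 3.4 hold for every $h\to0$, with infinitely many $\lambda_j$. Then $\hat V_l/V\to1$ for $l=1,\dots,5$ and every admissible bandwidth if and only if*

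$$\sup_{\tau>0}\#\{j:\tau\le\lambda_j<2\tau\}<\infty.\tag{3.4}$$

*If (3.4) fails, there is an admissible bandwidth for which all five ratios tend to zero along a subsequence.*

**Theorem 4.** *Let Assumptions 3.1 and 3.4 hold with $\lambda_j\asymp j^{-p}$, $p>1$. Take $m(z)=\min(\|z-x\|,1)$ and standard normal errors independent of the regressors. For every admissible bandwidth, every $q>0$ and $l=1,\dots,5$,*

$$P\big(|\hat m(x)-m(x)|\le q\hat V_l^{1/2}\big)\to0.$$

*For $l=0$ this probability tends to $2\Phi(q)-1$ whenever the bandwidth is admissible and $kh^2\to0$. Such bandwidths exist.*

**Theorem 5.** *Let Assumptions 3.1–3.2 hold and $\sup_z\phi(z)\to0$, with $\mu$ otherwise arbitrary. Let $x$ be drawn from $\mu$, independently of the sample. If $n\phi(x)\to\infty$, then $\hat V_l/V\to1$ for $l=1,\dots,5$.*

Theorem 2 places the thresholds at $\log k=\Gamma_1$ and $\log k=\Gamma_2$, up to terms of square-root order. In row (b), with the uniform kernel, $\hat V_4/V\to1/2$ and $\hat V_5/V\to5/4$. The nominal 95% intervals for $\sum_iw_im(X_i)$ then have limiting coverage of about 83% and 97%.

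Condition (3.4) holds when the eigenvalues decay geometrically and fails when they decay polynomially. Theorem 5 shows that the location of $x$ matters. The failure occurs at central points, such as the mean curve, and does not occur at a point drawn from the design, provided its own window is well populated.

## 4. Two Designs

Throughout this section Assumptions 3.1–3.2 hold, $h\to0$ and $k\to\infty$.

*Growing dimension.* Let $X_1\sim N(0,d^{-1}\mathrm{Id}_d)$ with $d\to\infty$, and let $x=0$. Then $h$ is a root-mean-square bandwidth for standardized regressors. Equations (3.1)–(3.2) give $\rho_{1,j}=1-\omega_j(t_0)=h^2$ and $\rho_{2,j}\sim2h^2$. Since $\Psi(t_0,\rho_g)\le I_g\le I_0+\frac12\sum_j\rho_{g,j}$,

$$\Gamma_1\sim dh^2/2,\qquad \Gamma_2\sim dh^2.$$

If $dh^2$ is bounded, row (c) applies. If $dh^2\to\infty$, all three rows can occur, as shown in Table 2.

*Brownian motion.* Let $X_1$ be standard Brownian motion in $L^2[0,1]$, so that $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$. Let $x$ be a fixed absolutely continuous curve with $x(0)=0$ and $x'\in L^2$.

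Put $u=y^2t_0$ and $\tau=\pi(j-\frac12)/\sqrt{t_0}$. The sums in $\Psi$ become Riemann sums in $\tau$, which gives $\sqrt{t_0}\sim1/(2h^2)$, $I_0\sim1/(8h^2)$ and

$$\frac{\Psi(y^2t_0,\rho_g)}{I_0}\to f_g(y)=2y-y^2+\frac2\pi\int_0^\infty\frac{y^2\rho_g(\tau)}{y^2+\tau^2}\,d\tau,$$

where $\rho_g(\tau)$ is the limiting form of $\rho_{g,j}$. These functions are strictly concave in $y^2$, so the maximizers converge and $I_g/I_0\to\kappa_g=\max f_g$.

From $\rho_1(\tau)=\tau^2/(1+\tau^2)$ we get $f_1(y)=2y-y^2+y^2/(1+y)$. The maximum is at $y=\sqrt2$, and $\kappa_1=4(\sqrt2-1)$. Hence

$$\rho_2(\tau)=\frac{\tau^2}{2+\tau^2}+\frac{4\tau^2}{(2+\tau^2)^2(1+\tau^2)},$$

$$f_2(y)=2y-y^2+y^2\Big\{\frac4{1+y}-\frac3{y+\sqrt2}-\frac{\sqrt2}{(y+\sqrt2)^2}\Big\}.$$

Thus $\kappa_2\ge f_2(\sqrt2)=\frac{33}4\sqrt2-10>\kappa_1$, and numerically $\kappa_2\approx1.667$.

If $\log k/\log n\to\vartheta\in[0,1)$, Lemma 3 gives $I_0\sim(1-\vartheta)\log n$. Therefore $T_g\to\infty$ when $\vartheta>1-1/\kappa_g$, and $T_g\to-\infty$ when $\vartheta<1-1/\kappa_g$.

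**Table 2.** Thresholds separating the rows of Table 1.

| Design | Index | (a) to (b) | (b) to (c) |
|---|---|---|---|
| Growing dimension, $dh^2\to\infty$ | $\lim\log k/(dh^2)$ | $1/2$ | $1$ |
| Brownian motion | $\lim\log k/\log n$ | $(3-\sqrt2)/4\approx0.396$ | $1-1/\kappa_2\approx0.400$ |

## 5. Conclusions

With many Gaussian regressors, a window at a central point can hold a polynomial number of observations while nearly all of their residuals are zero. In both designs of Section 4, the doubly smoothed estimator needs a larger window than the first three. The locally centred estimator $\hat V_0$ is unaffected. We have not treated kernels that vanish continuously at the boundary, bandwidths that vary with location, or the transition zones in which $T_g$ is bounded while $\Gamma_g\to\infty$.

## A. Proof of Main Theorems

Let $\mathcal S=\{i:\|X_i-x\|\le h\}$, and let $D_i$ be the number of $j\ne i$ with $\|X_j-X_i\|\le h$. Write $a_i$ for either $w_i$ or $w_i^2/\sum_\ell w_\ell^2$, and put $p_{ij}=a_i\bar w_{ij}$. Expectation given all regressors is denoted by $E_X$. Assumptions 3.1 and 3.3 give

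$$|\mathcal S|/k\to1,\qquad a_i\le C/|\mathcal S|,\qquad w_{ij}+\bar w_{ij}\le C/(1+D_i).\tag{A.1}$$

**Proof of Theorem 1.** The normal limit follows from Lyapunov's theorem, applied conditionally on the regressors. Chebyshev's inequality gives

$$\sum_ia_i\epsilon_i^2=\sigma^2(x)+o_p(1).\tag{A.2}$$

Since $Y_i-\hat m(x)-\epsilon_i=o_p(1)$ uniformly over $\mathcal S$, we have $\hat V_0/V\to1$. Chebyshev's inequality also gives $c_K\sum_iK_{xi}/\sum_iK_{xi}^2\to1$, so $\hat V_2$ may be replaced by $\hat V_3$.

For the appropriate choice of $a_i$, the quantity $\sigma^2(x)\hat V_l/V$ equals

$$\sum_ia_i\hat\epsilon_i^2\quad(l=1,3),\qquad \sum_{i,j}p_{ij}\hat\epsilon_j^2\quad(l=4),\qquad \sum_ia_i\hat\epsilon_i^{*2}\quad(l=5).$$

By Minkowski's inequality,

$$E_X[\hat\epsilon_j^2+\tilde\epsilon_j^2+\hat\epsilon_j^{*2}]\le C\quad\text{for all }j.\tag{A.3}$$

Hence any set of terms that is determined by the regressors and has total weight $o_p(1)$ is negligible.

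*Row (a).* By Lemma 1, the indices with $D_i>0$ have total weight $o_p(1)$. If $D_i=0$, then $\hat\epsilon_i=\hat\epsilon_i^*=0$ and $\bar w_{ij}=0$ for all $j$. All five ratios therefore tend to zero.

*The first three estimators.* Assume from now on that $n\phi(Z_1)\to\infty$. Lemma 1 gives $\sum_ia_i/(1+D_i)\to0$. Write $f_i\approx f_i'$ when $\sum_ia_iE_X(f_i-f_i')^2\to0$. By (A.1),

$$E_X(\hat\epsilon_j-\epsilon_j)^2\le\frac C{1+D_j}+\delta_n^2.\tag{A.4}$$

Thus $\hat\epsilon_i\approx\epsilon_i$. Together with (A.2), this proves the claim for $l=1,2,3$. By (A.1) we also have

$$\sum_j\bar w_{ij}\epsilon_j\approx0,\qquad \sum_j\bar w_{ij}\epsilon_j^2\approx\sigma^2(x).\tag{A.5}$$

*The fourth estimator.* Put $(\alpha,\beta)=(\theta,\theta)$ in row (b) and $(\alpha,\beta)=(1,0)$ in row (c). We claim that

$$\sum_{i,j}p_{ij}E_X(\hat\epsilon_j-\alpha\epsilon_j+\beta\epsilon_i)^2\to0.\tag{A.6}$$

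In row (c), Lemma 1 gives $\sum_{i,j}p_{ij}/(1+D_j)\to0$, and (A.4) applies.

In row (b), Lemma 1 shows that, apart from pairs of total weight $o_p(1)$, we have $D_j=1$ and $K_{ij}$ arbitrarily close to $K(1)$. For such a pair, $i$ is the only neighbour of $j$, so

$$\hat\epsilon_j=\frac{K_{ij}}{K(0)+K_{ij}}(Y_j-Y_i).$$

Since $|m(X_j)-m(X_i)|\le\delta_n$, this proves (A.6).

Expanding the square and using (A.2) and (A.5), we obtain

$$\sum_{i,j}p_{ij}\hat\epsilon_j^2=\sum_{i,j}p_{ij}(\alpha\epsilon_j-\beta\epsilon_i)^2+o_p(1)=(\alpha^2+\beta^2)\sigma^2(x)+o_p(1).$$

*The fifth estimator.* The definition (2.3) gives the identity

$$\hat\epsilon_i^*=v_i\tilde\epsilon_i-\sum_jw_{ij}v_j\tilde\epsilon_j+\sum_jw_{ij}\hat\epsilon_j.$$

The middle term has conditional second moment at most $C/(1+D_i)$. Since $w_{ij}=(1-w_{ii})\bar w_{ij}$ for $j\ne i$, Jensen's inequality with (A.5)–(A.6) shows that the last term is $\approx-\beta\epsilon_i$.

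It remains to control the recentring in $\tilde\epsilon_i$. The column sums $b_j=\sum_iw_{ij}$ satisfy $\sum_jb_j=n$ and $b_j\le1+D_j$. Therefore

$$E_X\Big(n^{-1}\sum_j\hat\epsilon_j\Big)^2\le\delta_n^2+Cn^{-2}\sum_j(1+b_j^2)\le\delta_n^2+\frac Cn\big(2+\max_jD_j\big).$$

This tends to zero, by Hoeffding's inequality, a union bound and $\sup_z\phi(z)\to0$. Hence $\hat\epsilon_i^*\approx(v_i-\beta)\epsilon_i$, and Chebyshev's inequality gives

$$\sum_ia_i\hat\epsilon_i^{*2}=(1+\beta^2)\sigma^2(x)+o_p(1).\qquad\blacksquare$$

**Proof of Theorem 2.** Write $\omega=\omega(t_g)$, $\omega^0=\omega(t_0)$, $\rho=\rho_g$ and $s_g=|\omega|_2$. By Lemma 3,

$$\log\frac{\phi(x)}{\phi(Z_g)}=\Gamma_g+\log\frac{s_g}{s_0}+O_p(1+|\omega\rho|_2).$$

Put $q_j=(1-t_0/t_g)\omega_j$. Then $(1+t_0\lambda_j)/(1+t_g\lambda_j)=1-q_j$ and $0\le\omega_j-\omega_j^0\le q_j$. Using (3.2) to eliminate $h^2$,

$$2\Gamma_g=\sum_j\{-\log(1-q_j)-q_j\}+\sum_j\rho_j\{\omega_j-q_j(1-\omega_j)\}\ge\frac12\sum_jq_j^2+\sum_j\rho_j\omega_j^2.$$

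Since $\rho\le1$, this gives $|\omega\rho|_2^2\le2\Gamma_g$. It also gives $0\le s_g-s_0\le2\sqrt{\Gamma_g}$. As $s_0\to\infty$, (3.3) follows.

Consequently

$$\log\{n\phi(Z_g)\}=\sqrt{1+\Gamma_g}\,\{T_g+O_p(1)\}.$$

Lemma 3 supplies the remaining hypotheses of Theorem 1. $\blacksquare$

**Proof of Theorem 3.** Let $\mathcal N(t)=\sum_j\omega_j(t)\{1-\omega_j(t)\}$. Each summand is of the same order as $\min\{t\lambda_j,1/(t\lambda_j)\}$, so (3.4) is equivalent to $\sup_t\mathcal N(t)<\infty$. Evaluating $\Psi(\cdot,\rho_1)$ at $t_0$ gives

$$\Gamma_1\ge\mathcal N(t_0)/2.\tag{A.7}$$

Suppose (3.4) fails. By (3.2), there are radii $h^{(r)}\to0$ whose values $\mathcal N_r=\mathcal N(t_0)$ diverge. Put $n_r=\lceil\mathcal N_r/\phi(x)\rceil$, with $\phi$ evaluated at radius $h^{(r)}$, and pass to a subsequence on which $n_r$ increases. The bandwidth $h=h^{(r)}$ for $n_r\le n<n_{r+1}$ is admissible. At $n=n_r$ we have $\log k=o(\Gamma_1)$, so row (a) applies.

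Suppose (3.4) holds, and now write $r=t_g/t_0\ge1$. Induction in (3.1) gives $\rho_g\le g(1-\omega^0)$. Also $\omega(t_g)\le r\omega^0$ and $t_0h^2=\sum_j\omega_j^0$. Hence

$$0\le2\Gamma_g\le\sum_j\big[\log\{1+(r-1)\omega_j^0\}-(r-1)\omega_j^0\big]+gr\mathcal N(t_0).$$

Every term in the sum is nonpositive. If $r\ge2$, each $j$ with $\omega_j^0\ge1/2$ contributes at most $-cr$. The number of such $j$ diverges as $h\to0$, so eventually $r<2$ and $\Gamma_g\le g\sup_t\mathcal N(t)$. Thus $T_1,T_2\to\infty$ for every admissible bandwidth. $\blacksquare$

**Proof of Theorem 4.** It suffices to consider subsequences on which $kh^2$ either diverges or is bounded.

Suppose $kh^2\to\infty$. Lemmas 1 and 3 give

$$\sum_iw_im(X_i)-m(x)=h\{1+o_p(1)\}.$$

Both $\sum_iw_i\epsilon_i$ and, by (A.3), $\hat V_l^{1/2}$ are $O_p(k^{-1/2})=o_p(h)$. Coverage therefore tends to zero.

Suppose $kh^2$ is bounded. Here $h^2\asymp t_0^{1/p-1}$ and $\mathcal N(t_0)\asymp t_0^{1/p}$, so (A.7) gives $\Gamma_1\ge ch^{-2/(p-1)}$. Since $\log k=O(\log(1/h))$, row (a) applies and $k\hat V_l\to0$. Given the regressors, $\sqrt k\{\hat m(x)-m(x)\}$ is normal with variance at least $k/|\mathcal S|\to1$. Coverage again tends to zero.

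Finally, the bias is at most $h$. If $kh^2\to0$ it is $o_p(\sqrt V)$, and Theorem 1 gives the claim for $\hat V_0$. The solution of $nh\phi(x)=1$ is such a bandwidth, since it tends to zero and has $k=1/h$. $\blacksquare$

**Proof of Theorem 5.** The measure $\phi(z)\mu(dz)$ is invariant for the chain, because its product with the transition kernel is the symmetric measure $\mathbb I(\|z-z'\|\le h)\mu(dz)\mu(dz')$. If $Z_0\sim\mu$, it follows that

$$E\Big[\frac{\phi(Z_0)}{\phi(Z_g)}\Big]=\int\frac1{\phi(z)}\,\phi(z)\,\mu(dz)=1.$$

By Markov's inequality, $n\phi(Z_0)\to\infty$ implies $n\phi(Z_g)\to\infty$ for $g=1,2$. Every subsequence has a further subsequence along which these limits hold conditionally on the evaluation points, almost surely. Apply row (c) of Theorem 1 conditionally. $\blacksquare$

## B. Auxiliary Lemmas

**Lemma 1.** *Let Assumptions 3.1 and 3.3 hold. Given the chain, let $B_g$ be binomial with parameters $n-g$ and $\phi(Z_g)$. Let $A_n$ denote measurable sets.*

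1. *If $P\{(Z_1,B_1)\in A_n\}\to0$, then $\sum_ia_i\mathbb I\{(X_i,D_i)\in A_n\}\to0$.*
2. *If $n\phi(Z_1)\to\infty$ and $P\{(Z_1,Z_2,1+B_2)\in A_n\}\to0$, then $\sum_{i,j}p_{ij}\mathbb I\{(X_i,X_j,D_j)\in A_n\}\to0$.*

**Proof of Lemma 1.** The expected number of $i\in\mathcal S$ with $(X_i,D_i)\in A_n$ is $kP\{(Z_1,B_1)\in A_n\}$. Part 1 follows from (A.1).

For part 2, Chebyshev's inequality and part 1 allow us to discard the indices with $D_i<n\phi(X_i)/2$. For the others, $p_{ij}\le C/\{|\mathcal S|\,n\phi(X_i)\}$. Moreover,

$$E\sum_{i\in\mathcal S}\ \sum_{j\ne i,\ \|X_j-X_i\|\le h}\frac{\mathbb I\{(X_i,X_j,D_j)\in A_n\}}{n\phi(X_i)}=\frac{n-1}n\,k\,P\{(Z_1,Z_2,1+B_2)\in A_n\}.$$

Markov's inequality completes the proof. $\blacksquare$

**Lemma 2.** *Let $G=a-\frac12\sum_j(\sqrt{\alpha_j}\,\xi_j+b_j)^2$, where the $\xi_j$ are independent $N(0,1)$, $0\le\alpha_j\le2$ and $\sum_j(\alpha_j+b_j^2)<\infty$. Put $s=|\alpha|_2$ and $\varsigma^2=\operatorname{Var}G=s^2/2+\sum_j\alpha_jb_j^2$.*

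1. *If $s\ge4$, then $G$ has a density bounded by $C/s$.*
2. *For each $M$ there are $c_M,s_M>0$ such that this density is at least $c_M/s$ on $[0,1]$ whenever $s\ge s_M$ and $|EG|+\varsigma\le Ms$.*

**Proof of Lemma 2.** The characteristic function of $G-EG$ is

$$\chi(v)=\prod_j(1+iv\alpha_j)^{-1/2}\exp\Big\{\frac{iv\alpha_j}2-\frac{v^2\alpha_jb_j^2}{2(1+iv\alpha_j)}\Big\}.$$

Concavity of the logarithm gives

$$|\chi(v)|\le\prod_j(1+v^2\alpha_j^2)^{-1/4}\le(1+4v^2)^{-s^2/16}.$$

For $s\ge4$, Bernoulli's inequality then gives $|\chi(v/s)|\le(1+v^2/4)^{-1}$. Fourier inversion proves part 1.

Taylor's theorem gives $|\log\chi(v)+v^2\varsigma^2/2|\le|v|^3\varsigma^2$. Along any sequence with $s\to\infty$ and $\varsigma\le Ms$, we therefore have $\chi(v/\varsigma)\to e^{-v^2/2}$, with an integrable majorant. The density of $(G-EG)/\varsigma$ thus converges uniformly to the standard normal density. Since $|EG|/\varsigma\le\sqrt2M$, part 2 follows. $\blacksquare$

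**Lemma 3.** *Let Assumption 3.4 hold and put $s_g=|\omega(t_g)|_2$. Then $\sup_z\phi(z)\to0$, and for each fixed $g\ge0$,*

$$\log\phi(Z_g)=-I_g-\log s_g+O_p\big(1+|\omega(t_g)\rho_g|_2\big),\qquad \|Z_{g+1}-Z_g\|/h\to1.$$

**Proof of Lemma 3.** *Step 1: tilting.* Fix $z$ and $u>0$. Write $\zeta_j=\langle z,e_j\rangle/\sqrt{\lambda_j}$ and $\omega=\omega(u)$. Let $Q$ have density proportional to $\exp(-u\|X-z\|^2/2)$ with respect to $\mu$. Under $Q$, the standardized coordinates of $X$ are

$$\eta_j=\omega_j\zeta_j+\sqrt{1-\omega_j}\,\xi_j,$$

with the $\xi_j$ independent $N(0,1)$. The variable $G=u(h^2-\|X-z\|^2)/2$ has the form in Lemma 2, with

$$a=uh^2/2,\qquad \alpha_j=\omega_j,\qquad b_j=-\sqrt{\omega_j(1-\omega_j)}\,\zeta_j.$$

A Gaussian integration gives

$$\phi(z)=e^{-\Psi(u,\zeta^2)}J,\qquad J=E_Q[e^{-G}\mathbb I(G\ge0)].\tag{B.1}$$

The law $\mu$ conditioned on the ball about $z$ has density $e^{-G}\mathbb I(G\ge0)/J$ with respect to $Q$.

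Taking $u=t_0$ and using $\Psi(t_0,\zeta^2)\ge I_0\ge0$, we get $\sup_z\phi(z)\le C/s_0\to0$.

*Step 2: the induction hypothesis.* Now take $z=Z_g$ and $u=t_g$, and write $\rho=\rho_g$ and $s=s_g\ge s_0$. We prove by induction on $g$ that

$$\sum_jc_j(\zeta_j^2-\rho_j)=O_p(1+|c\rho|_2)\tag{B.2}$$

for all deterministic summable sequences $c$ with $0\le c_j\le1$, which may depend on $n$. For $g=0$ this is Assumption 3.4(1).

Assume (B.2) at stage $g$. Together with (3.2), it gives

$$E_QG=-\frac12\sum_j\omega_j(1-\omega_j)(\zeta_j^2-\rho_j)=O_p(s),$$

$$\operatorname{Var}_QG=\frac{s^2}2+\sum_j\omega_j^2(1-\omega_j)\zeta_j^2=O_p(s^2).$$

By Lemma 2, $\log(sJ)=O_p(1)$. Also

$$\Psi(t_g,\zeta^2)=I_g+\frac12\sum_j\omega_j(\zeta_j^2-\rho_j).$$

Thus (B.1) and (B.2) give the stated formula for $\log\phi(Z_g)$.

Given $Z_g$, the value of $G$ at $Z_{g+1}$ exceeds $L$ with probability at most $Ce^{-L}/(sJ)$. Hence $t_g(h^2-\|Z_{g+1}-Z_g\|^2)=O_p(1)$. Since $t_gh^2\ge s^2\to\infty$ by (3.2), the claim about distances follows.

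*Step 3: the next stage.* Let $R=\sum_jc_j\eta_j^2$ and

$$\Delta^2=1+\sum_jc_j^2(1-\omega_j)^2+\sum_jc_j^2\omega_j^2(1-\omega_j)\zeta_j^2.$$

For either choice of sign,

$$\pm\frac{R-E_QR}{4\Delta}=\sum_j\{A_j(\xi_j^2-1)+A_j'\xi_j\},\qquad \sum_jA_j^2\le\frac1{16},\quad\sum_jA_j'^2\le\frac14.$$

The exponential of this sum has $Q$-expectation at most $\exp\{\sum_j(2A_j^2+A_j'^2)\}\le C$.

Tilt $Q$ by this exponential. The $\xi_j$ remain independent and normal, with square-summable means and with variances in $[2/3,2]$. So $G$ still has the form in Lemma 2, now with $\alpha_j\in[2\omega_j/3,2\omega_j]$, and its density is still at most $C/s$. Evaluating $R$ at $Z_{g+1}$, we conclude that

$$E\Big[\exp\Big\{\pm\frac{R-E_QR}{4\Delta}\Big\}\,\Big|\,Z_g\Big]\le\frac C{sJ}=O_p(1).$$

Hence $R-E_QR=O_p(\Delta)$.

Write $\rho'=\rho_{g+1}=\omega^2\rho+1-\omega$. Both $\omega^2\rho$ and $1-\omega$ are at most $\rho'$. Applying (B.2) to the sequences $c^2\omega^2(1-\omega)$ and $c\omega^2$ therefore gives

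$$\Delta^2=O_p(1+|c\rho'|_2^2),$$

$$E_QR-\sum_jc_j\rho_j'=\sum_jc_j\omega_j^2(\zeta_j^2-\rho_j)=O_p(1+|c\rho'|_2).$$

This is (B.2) at stage $g+1$. $\blacksquare$
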